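# Uniform convergence and the worst-case learning curve of an iterative neural network learning algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the local learning rule of Diederich and Opper converges uniformly in the training set. For any set of $N$-bit patterns, linearly dependent or not, and any order of presentation in which every pattern occurs in every cycle, the relative squared Frobenius error of the couplings after $l\ge2$ cycles is at most $\ln N/\ln l$. The constant in this bound is optimal. More precisely, for at most $p$ patterns presented once per cycle, and $n=\min(N,p)$, the worst-case squared error is asymptotic to $n\ln n/\ln(nl/N)$ whenever $l\ge N$ and this expression tends to infinity.

The pseudoinverse rule [11, 17] stores correlated patterns in an associative memory by taking as coupling matrix the projection $P$ onto their span. Diederich and Opper [7] gave a local algorithm which computes $P$ from linearly independent patterns. Berryman, Inchiosa, Jaffe and Janowsky [3] proved that the same algorithm, run in a fixed cyclic order, converges to $P$ for every set of patterns. Their theorem does not say how close the couplings are to $P$ at any finite time.

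The algorithm is an instance of the Kaczmarz method, for which two kinds of rate are known. The first kind controls the slowest mode. It includes the determinant inequality of Meany [14], its extension to arbitrary sequences of vectors by Patel *et al* [16], and the singular value estimates of Oswald and Zhou [15] and of Yu and Diakonikolas [18]. For the ill-conditioned binary matrices of Alon and Vu [1], however, the slowest mode survives for $N^{(1-o(1))N}$ cycles, and until then such estimates say almost nothing. The second kind is free of condition numbers; see [8, 18] for cyclic order and [6] for random order. It controls the residuals on the training patterns, which can be small while the couplings are still far from $P$.

Can the couplings themselves be guaranteed to approach $P$ in polynomial time, whatever the training set? For real-valued patterns they cannot, since linearly independent vectors can be arbitrarily close to parallel. Binary patterns have integer determinants, and this limits the number of modes that can be slow at once. For the spectrum of a fixed integer matrix this principle is due to Lück [13]; Grabowski [9] showed that the resulting logarithmic bound is nearly optimal in group rings. We need such a principle for products of non-commuting projections, in an order that may change from cycle to cycle.

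Below we bound every singular value of the error in the couplings. We deduce that $\lceil N^{1/\varepsilon}\rceil$ cycles always bring the relative squared error down to $\varepsilon$, however many patterns there are. We then show that the bounds are attained, which determines the worst-case learning curve with its leading constant.

Consider a network of spins $S_i=\pm1$, $i=1,\dots,N$, with energy $-\frac12\sum_{i,k}J_{ik}S_iS_k$. The training patterns lie in $\{+1,-1\}^N$ and span a space $V$ of dimension $q$, which we call their rank. Learning starts from $J=0$, and presentation of a pattern $\xi$ changes the couplings by

$$\delta J_{ik}=N^{-1}\Big[1-\sum_{k'}J_{ik'}\xi_i\xi_{k'}\Big]\xi_i\xi_k. \tag{1}$$

By a *cycle* we mean any finite sequence of training patterns which spans $V$. Repetitions are allowed, and different cycles may be different sequences. Let $J(l)$ be the coupling matrix after $l$ cycles, and let $s_1\ge s_2\ge\cdots$ be the singular values of $P-J(l)$. We write $\|X\|^2=\sum_{i,k}X_{ik}^2$, so that $\|P\|^2=q$.

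*Theorem 1.* For every set of $N$-bit patterns of rank $q$, every choice of cycles and $1\le j\le q$, the following hold.

($a$) For $l\ge2$,

$$s_j^2\le\exp\big(-lN^{-q/j}\big),\qquad \frac{\|P-J(l)\|^2}{\|P\|^2}\le\frac{\ln N}{\ln l}. \tag{2}$$

($b$) Suppose that $q\le n$ and that each cycle has at most $p$ presentations. Put $\kappa=1+\lceil\log_2n\rceil$ and $\theta=n^2/(\kappa^2Np)$. For $\theta l>1$,

$$s_j^2\le\exp\big(-\theta l\,(8n)^{-n/j}\big),\qquad \|P-J(l)\|^2\le\frac{n\ln(16n)}{\ln(\theta l)}. \tag{3}$$

Since $P$ is the pseudoinverse coupling matrix of any maximal linearly independent subset, (2) contains the convergence of the couplings proved in [3]. The case $j=1$ of the first inequality in (2) also follows from [16].

To describe the sharpness of these bounds, take $n\le\min(N,p)$. Let $\mathcal E$ be the maximum of $\|P-J(l)\|^2$ over all sets of $N$-bit patterns of rank at most $n$ and all choices of cycles with at most $p$ presentations each. Define

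$$\tau=\frac{nl}{N},\qquad F=\frac{n\ln n}{\ln\tau}. \tag{4}$$

*Theorem 2.* Let $n\to\infty$, with $N$, $p$ and $l\ge N$ depending on $n$. Suppose that

$$N=n^{1+o(1)}\qquad\text{or}\qquad p/n=\tau^{o(1)}. \tag{5}$$

($a$) If $F\to\infty$, then $\mathcal E=(1+o(1))F$.

($b$) If $F$ tends to a finite limit $F_0$ which is not an integer, then $\mathcal E\to\lfloor F_0\rfloor$.

The lower bounds in ($a$) and ($b$) do not require (5). They hold for suitable linearly independent sets under every sequence of at most $nl$ presentations.

If no restriction is placed on the rank, so that $n=\min(N,p)$, then $N=n$ or $p=n$ and no further assumption is needed. In particular, the second inequality in (2) is asymptotically sharp throughout the range $N\le l\le N^{o(N)}$.

We begin by writing the algorithm as a product of projections. With $a=\xi/\sqrt N$, rule (1) reads $\delta J=(I-J)aa^{\mathsf T}$. Since $Pa=a$, it replaces $P-J$ by $(P-J)(I-aa^{\mathsf T})$. After the normalised patterns $a_1,\dots,a_m$ have been presented, we therefore have

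$$(P-J)^{\mathsf T}=Q_m\cdots Q_1P,\qquad Q_t=I-a_ta_t^{\mathsf T}. \tag{6}$$

Each $Q_t$ preserves $V$, and from now on we regard it as an operator on $V$. For $x_0\in V$ put $x_t=Q_tx_{t-1}$ and $r_t=a_t\cdot x_{t-1}$. Then

$$x_0-x_t=\sum_{s\le t}r_sa_s,\qquad |x_0|^2-|x_t|^2=\sum_{s\le t}r_s^2. \tag{7}$$

If $a_1,\dots,a_m$ is a single cycle, we set $T=Q_m\cdots Q_1$ and $D=I-T^{\mathsf T}T$. The eigenvalues of $D$ on $V$ will be written $0\le\lambda_1\le\dots\le\lambda_q\le1$. Our first step shows that lower bounds on their products control the whole learning process.

*Lemma 1.* Let $\theta>0$, $b\ge1$ and $n\ge q$. Suppose that every cycle satisfies

$$\lambda_1\cdots\lambda_j\ge\theta^jb^{-n},\qquad j=1,\dots,q. \tag{8}$$

Then $s_j^2\le\exp(-\theta l\,b^{-n/j})$. If $\theta l>1$, then also $\|P-J(l)\|^2\le n\ln(2b)/\ln(\theta l)$.

We use two standard facts about the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of a product [4]. They are Horn's inequality and Hölder's inequality for Schatten norms:

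$$\prod_{i\le j}\sigma_i(XY)\le\prod_{i\le j}\sigma_i(X)\sigma_i(Y),\qquad \|T_l\cdots T_1\|^2\le\prod_{k=1}^l\Big(\sum_i\sigma_i(T_k)^{2l}\Big)^{1/l}. \tag{9}$$

For one cycle $\sigma_i(T)^2=1-\lambda_i\le e^{-\lambda_i}$. By (8) and the arithmetic–geometric mean inequality,

$$\prod_{i\le j}\sigma_i(T)^2\le\exp\Big(-\sum_{i\le j}\lambda_i\Big)\le\exp\big(-j\theta b^{-n/j}\big).$$

Since $s_j^{2j}\le s_1^2\cdots s_j^2$, Horn's inequality gives the first assertion.

For the second, note that $e^{-u}\ln u\le e^{-u}(u-1)\le e^{-2}<\ln2$ for $u>0$. Hence, for $\lambda>0$,

$$e^{-l\lambda}\ln(\theta l)=e^{-l\lambda}\ln(l\lambda)+e^{-l\lambda}\ln(\theta/\lambda)\le\ln2+\max\{0,\ln(\theta/\lambda)\}.$$

Sum this over the eigenvalues of $D$. The last terms add up to at most $n\ln b$, by (8) with $j$ equal to the number of eigenvalues below $\theta$. Thus every cycle has $\sum_i\sigma_i(T)^{2l}\le n\ln(2b)/\ln(\theta l)$, and Hölder's inequality finishes the proof of the lemma.

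We next verify (8) for an arbitrary cycle. We have $r_t=v_t\cdot x_0$, where $v_t=Q_1\cdots Q_{t-1}a_t$. So (7) gives

$$D=\sum_{t=1}^mv_tv_t^{\mathsf T},\qquad v_t-a_t\in\operatorname{span}(a_1,\dots,a_{t-1}). \tag{10}$$

Let $t_1<\dots<t_q$ be the times at which $a_t$ is not in the span of its predecessors in the cycle. Let $A$ and $Y$ be the matrices with rows $a_{t_i}$ and $v_{t_i}$ respectively. Every pattern presented before time $t_i$ lies in the span of $a_{t_1},\dots,a_{t_{i-1}}$. Consequently $Y$ is obtained from $A$ by left multiplication with a triangular matrix of unit diagonal. Dropping the other terms of (10) gives $D\ge Y^{\mathsf T}Y$ on $V$, and so

$$\det D\ge\det YY^{\mathsf T}=\det AA^{\mathsf T}. \tag{11}$$

Choose a non-singular $q\times q$ submatrix $B$ of the sign matrix $\sqrt NA$. Then $AA^{\mathsf T}\ge N^{-1}BB^{\mathsf T}$. Subtracting the first row of $B$ from the others shows that $\det B$ is a non-zero multiple of $2^{q-1}$. For $q\ge2$, since all $\lambda_i\le1$, we get

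$$\lambda_1\cdots\lambda_j\ge\det D\ge4^{q-1}N^{-q}\ge(N/2)^{-q}.$$

Lemma 1 with $\theta=1$, $b=N/2$ and $n=q$ now yields (2). For $q=1$ a single presentation gives $J=P$. This proves theorem 1($a$).

For part ($b$) we need an elementary observation. If $q$ positive numbers have product at least $\Delta$ and sum at most $qc$, then

$$\text{the product of the }j\text{ smallest is at least }\ \Delta\,e^{-j}c^{-(q-j)}. \tag{12}$$

Indeed, for $j<q$ the product of the others is at most $(qc/(q-j))^{q-j}\le e^jc^{q-j}$. The matrix $BB^{\mathsf T}$ has trace $q^2$ and determinant at least $1$. Hence the $j$ smallest eigenvalues of $AA^{\mathsf T}$ have product at least

$$(eN)^{-j}q^{-(q-j)}\ge(eN)^{-j}n^{j-n}. \tag{13}$$

We transfer this estimate to $D$. By (7), $a_t\cdot x_0=\sum_{s\le t}(a_t\cdot a_s)r_s$. Thus $Ax_0=Lr$, where $L$ is the $q\times m$ matrix with $L_{is}=a_{t_i}\cdot a_s$ for $s\le t_i$ and $L_{is}=0$ otherwise. Since $|r|^2=x_0\cdot Dx_0$, we can write $r=UD^{1/2}x_0$ with $U$ an isometry. Viewing $A$ as an invertible map from $V$ to $\mathbb R^q$, we obtain

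$$D^{-1/2}=A^{-1}LU. \tag{14}$$

The trace norm of $L$, that is, the sum of its singular values, is bounded by the familiar dyadic splitting of a triangle (compare [12, 15]). For $s\le t_q$, let $\gamma(s)$ be the least $i$ with $t_i\ge s$. The entry $L_{is}$ can be non-zero only if $\gamma(s)\le i$. Put the pairs $(i,s)$ with $\gamma(s)=i$ in one class. Classify those with $\gamma(s)<i$ by the highest binary digit in which $\gamma(s)-1$ and $i-1$ differ.

This gives at most $\kappa$ classes. Each is a union of rectangles $\mathcal I\times\mathcal S$ with disjoint row sets and disjoint column sets. On such a rectangle $L$ is a product of two matrices of Frobenius norms $|\mathcal I|^{1/2}$ and $|\mathcal S|^{1/2}$, so its trace norm there is at most $(|\mathcal I||\mathcal S|)^{1/2}$. By the Cauchy–Schwarz inequality each class contributes at most $\sqrt{np}$. Therefore

$$\sum_i\sigma_i(L)\le\kappa\sqrt{np},\qquad \prod_{i\le j}\sigma_i(L)\le\big(\kappa\sqrt{np}/j\big)^j. \tag{15}$$

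Applying Horn's inequality to (14), and using (13) and (15), we find

$$\lambda_1\cdots\lambda_j\ge(eN)^{-j}n^{j-n}\Big(\frac{j^2}{\kappa^2np}\Big)^j=\theta^jn^{-n}e^{-j}(j/n)^{2j}\ge\theta^j(8n)^{-n}.$$

The last step uses $(n/j)^j\le e^{n-j}$ and $e^2<8$. Lemma 1 with $b=8n$ gives (3), and theorem 1 is proved.

For the lower bounds we need patterns which are almost orthogonal to a large subspace of their own span. For $j=1$ the following statement is essentially the result of Alon and Vu [1].

*Lemma 2.* For every $\varepsilon\in(0,1)$ there is an $n_0$ with the following property. If $N\ge n\ge n_0$ and $1\le j\le n-1$, there are at most $n$ linearly independent $N$-bit patterns, and a $j$-dimensional subspace $W$ of their span, such that

$$(\xi\cdot w)^2\le n^{1-(1-\varepsilon)n/j}\,|w|^2\qquad\text{for every pattern }\xi\text{ and every }w\in W. \tag{16}$$

It suffices to find at most $n$ patterns of a common length at most $n$, with $W$ of dimension at least $j$ and contained in the span of their differences. We may then append bits $+1$ to the patterns and zeros to the vectors of $W$, pass to a maximal independent subset, and shrink $W$.

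If the lemma failed for some $\varepsilon$, it would fail along a sequence with $n\to\infty$ and $j/n\to\zeta\in[0,1]$. It is therefore enough to give a construction for all large $n$ along such a sequence. There are three cases.

Suppose first that $\zeta=1$. Take the rows of the $n\times n$ matrix $\mathbf 1\mathbf 1^{\mathsf T}-2I$, where $\mathbf 1$ is the vector of ones. Their differences span $W=\mathbf 1^\perp$, on which $(\xi\cdot w)^2\le4|w|^2$. The coefficient in (16) is $n^{\varepsilon-o(1)}$, so (16) holds.

Suppose next that $\zeta=0$. Following an idea of Håstad [10], also used in [1], we exploit the small Fourier coefficients of subcubes. Let $\nu=2^d$ be the largest power of two not exceeding $n/\ln n$, and let $g=\lfloor(n-1)/\nu\rfloor$. Then $g\to\infty$ and $g\nu=(1-o(1))n$. The neurons are the points of $g$ disjoint copies of the cube $\{+1,-1\}^d$.

For a copy $c$ and a set $\alpha\subseteq\{1,\dots,d\}$, let $e_{c,\alpha}$ be the function equal to $\prod_{i\in\alpha}\eta_i$ at the point $\eta$ of copy $c$, and zero on the other copies. These functions are orthogonal and have squared norm $\nu$. The functions

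$$\phi_{c,\alpha}=2^{-|\alpha|}\sum_{\beta\subseteq\alpha}e_{c,\beta},\qquad \psi_{c,\alpha}=\tfrac12(e_{c,\emptyset}+e_{c,\alpha}) \tag{17}$$

are supported on copy $c$ and take only the values $0$ and $1$.

Put $\delta=d^{2/3}$, and let $\mathcal F$ be the family of sets with $\big||\alpha|-d/2\big|\le\delta$. For large $n$ it does not contain $\emptyset$, and Chebyshev's inequality gives $|\mathcal F|=(1-o(1))\nu$. List $\mathcal F$ as $\alpha_1,\alpha_2,\dots$ in order of non-decreasing size. Give the pair $(c,\alpha_i)$, $1\le c\le g$, the index $u=g(i-1)+c$. The indices run from $1$ to $R=g|\mathcal F|=(1-o(1))n$.

Let $j'=j+1$ if $g$ divides $j$, and $j'=j$ otherwise. Then $j'=(1+o(1))j$, and the indices $u$ and $u-j'$ always belong to different copies. Hence

$$f_u=\phi_u+\psi_{u-j'},\qquad u=1,\dots,R, \tag{18}$$

takes only the values $0$ and $1$; the second term is omitted when $u\le j'$. Our $g\nu+1\le n$ patterns are $\mathbf 1$, the vectors $\mathbf 1-2f_u$, and the vectors $\mathbf 1-2\psi_{c,\beta}$ with $\beta\notin\mathcal F$.

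The span of their differences contains every $e_{c,\beta}$ with $\beta\notin\mathcal F$. Modulo these vectors, $f_u$ is a non-zero multiple of $e_u$ plus a combination of $e_1,\dots,e_{u-1}$. The differences therefore span the whole space.

A vector $w=\sum_{u\le R}y_ue_u$ has $|w|^2=\nu|y|^2$. It is orthogonal to the patterns of the first and third kinds, while

$$(\mathbf 1-2f_u)\cdot w=-\nu\,[(K+S)y]_u. \tag{19}$$

Here $(Sy)_u=y_{u-j'}$ for $u>j'$, and $(Sy)_u=0$ otherwise. The matrix $K$ has the entry $2^{1-|\alpha|}$ in row $(c,\alpha)$ and column $(c,\beta)$ whenever $\beta\subseteq\alpha$ and both sets belong to $\mathcal F$. Its other entries vanish, so it is lower triangular. Nested members of $\mathcal F$ differ in at most $2\delta$ elements, so each row and each column of $K$ has at most $(d+1)^{2\delta}$ non-zero entries. The operator norm $\rho$ of $K$ therefore satisfies

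$$\rho\le2^{1+\delta-d/2}(d+1)^{2\delta}=n^{-1/2+o(1)}. \tag{20}$$

Let $W$ consist of those $w$ for which $[(K+S)y]_u=0$ for all $u>j'$. Its dimension is at least $j'$. Write $\Pi_v$ for the projection onto the first $v$ coordinates of $y$. Triangularity gives $\Pi_vK=\Pi_vK\Pi_v$. The equations $y_{u-j'}=-(Ky)_u$ defining $W$ thus imply

$$|\Pi_{v-j'}y|\le\rho\,|\Pi_vy|,\qquad j'\le v\le R.$$

Iterating this, with $k=\lfloor R/j'\rfloor=(1+o(1))n/j$, we get

$$|(K+S)y|=|\Pi_{j'}Ky|\le\rho\,|\Pi_{j'}y|\le\rho^k|y|.$$

By (19) and (20), every pattern satisfies $(\xi\cdot w)^2\le\nu\rho^{2k}|w|^2\le n^{1-(1-o(1))n/j}|w|^2$ on $W$. This gives (16).

Suppose finally that $0<\zeta<1$. Fix positive integers $h<k$ with

$$\zeta<h/k<\zeta/(1-\varepsilon). \tag{21}$$

We first construct a $k\times k$ integer matrix with $h$ small singular values, using a matrix form of the units of Ankeny, Brauer and Chowla [2]. For a large integer $z$, let $\Theta$ be the sum of $\operatorname{diag}(z,2z,\dots,kz)$ and the permutation matrix of a $k$-cycle. Its characteristic polynomial is $\prod_{i=1}^k(\lambda-iz)-1$. By the Cayley–Hamilton theorem, the integer matrix

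$$M=\prod_{i=1}^h(\Theta-izI)\qquad\text{has the inverse}\qquad M^{-1}=\prod_{i=h+1}^k(\Theta-izI). \tag{22}$$

Each factor has operator norm at most $kz$, so the entries of $M$ are at most $C=(kz)^h$ in absolute value. As $z\to\infty$, the matrix $z^{h-k}M^{-1}$ tends to a diagonal matrix of rank $h$. Hence there is an $h$-dimensional subspace $W_0\subset\mathbb R^k$ on which

$$|My|\le c_0z^{h-k}|y|, \tag{23}$$

with $c_0$ independent of $z$.

We now replace the integer entries by blocks of signs, built from the net graphs of an affine plane [5]. Choose a prime $\nu$ between $\sqrt n/(2\ln n)$ and $\sqrt n/\ln n$, and take $z=\lfloor(\nu/\ln n)^{1/h}/k\rfloor$. Then $C\le\nu/\ln n$ and $z^{2h}=n^{1-o(1)}$.

For $i=1,\dots,C$, let $E_i$ be the matrix indexed by the points of $\mathbb F_\nu^2$ whose entry is $1$ if the two points lie on a common line of slope $i$, and $0$ otherwise. It has unit diagonal and rank $\nu$. Two distinct points lie on only one line, so

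$$H_c=\mathbf 1\mathbf 1^{\mathsf T}-2\sum_{i=1}^c(E_i-I)\quad(0\le c\le C),\qquad H_{-c}=-H_c\quad(1\le c\le C) \tag{24}$$

are symmetric matrices with entries $\pm1$. The common kernel $Z$ of the $E_i$ has dimension at least $\nu^2-C\nu=(1-o(1))\nu^2$. It is orthogonal to $\mathbf 1$, because $E_1\mathbf 1=\nu\mathbf 1$. Therefore $H_c$ acts on $Z$ as multiplication by $2c$, for all $|c|\le C$.

Let $M'$ be the direct sum of $g=\lfloor n/(k\nu^2)\rfloor$ copies of $M$. Replace each entry $c$ of $M'$, including the zeros, by the block $H_c$. The result is a sign matrix $\Xi$ of order $gk\nu^2=(1-o(1))n$, whose rows we take as patterns. On $\mathbb R^{gk}\otimes Z$, the matrices $\Xi$ and $\Xi^{\mathsf T}$ act as $2M'\otimes I$ and $2M'^{\mathsf T}\otimes I$.

Set $W=W_0^{\oplus g}\otimes Z$. Its dimension is $(h/k-o(1))n$, which exceeds $j$ for large $n$ by (21). Since $M'$ is invertible, every $w\in W$ equals $\Xi^{\mathsf T}y$ for some $y\in\mathbb R^{gk}\otimes Z$. The coordinates of $y$ sum to zero, so $w$ is a combination of differences of patterns. Finally, (23) gives

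$$(\xi\cdot w)^2\le|\Xi w|^2\le4c_0^2z^{2(h-k)}|w|^2=n^{1-k/h+o(1)}|w|^2.$$

By (21) this implies (16), and lemma 2 is proved.

We can now prove theorem 2. The assumption $l\ge N$ gives $\tau\ge n$ and $F\le n$, and by definition $n^n=\tau^F$.

For the upper bounds, use (2) together with $l\ge\tau$ if the first condition in (5) holds. If the second holds, then $\theta l=\tau n/(\kappa^2p)=\tau^{1-o(1)}$, and we use (3). In either case $\mathcal E\le(1+o(1))F$. In the situation of part ($b$), take $j=\lfloor F_0\rfloor+1$. The same inequalities give $s_j^2\le\exp(-\tau^{1-F_0/j-o(1)})$, where $s_j=0$ if $j>q$. Since $\tau\ge n$ and $F_0<j$,

$$\|P-J(l)\|^2\le j-1+ns_j^2\le\lfloor F_0\rfloor+o(1).$$

For the lower bounds, fix a small $\varepsilon>0$ and put $j=\lfloor(1-3\varepsilon)F\rfloor\le n-1$. If $j=0$ there is nothing to prove. Otherwise take the patterns and the subspace $W$ of lemma 2, with an orthonormal basis $w_1,\dots,w_j$, and write $\chi=n^{1-(1-\varepsilon)n/j}$. By (16), each normalised pattern satisfies $\sum_i(a\cdot w_i)^2\le\chi/N$.

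Let $J$ result from any sequence of at most $nl$ presentations. Let $r_{t,i}$ be the numbers $r_t$ in (7) for $x_0=w_i$, so that $\sum_tr_{t,i}^2\le1$. By (6), (7) and the Cauchy–Schwarz inequality,

$$j-\sum_iw_i\cdot(P-J)w_i=\sum_{t,i}r_{t,i}\,(a_t\cdot w_i)\le(j\tau\chi)^{1/2}.$$

The sum on the left is at most $j^{1/2}\|P-J\|$. Therefore

$$\|P-J\|\ge j^{1/2}\big[1-(\tau\chi/j)^{1/2}\big]. \tag{25}$$

For large $n$ we have $n/j\le2^{n/j}\le n^{\varepsilon n/j}$, and hence

$$\tau\chi/j\le\tau\,n^{-(1-2\varepsilon)n/j}=\tau^{1-(1-2\varepsilon)F/j}\le\tau^{-\varepsilon}\to0.$$

So $\|P-J\|^2\ge(1-o(1))j$. This applies in particular to $l$ cycles in which each of the at most $n\le p$ patterns is presented once. Letting $\varepsilon\to0$ proves part ($a$). In part ($b$), a sufficiently small fixed $\varepsilon$ gives $j=\lfloor F_0\rfloor$ for all large $n$. This completes the proof of theorem 2.

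The uniform bound depends very little on the details of the rule. Let the patterns be non-zero integer vectors of any length with $|\xi|^2\le b$, put $a=\xi/|\xi|$, and use $\delta J=\omega(I-J)aa^{\mathsf T}$. The learning rate $\omega$ may vary from step to step, provided that $\omega(2-\omega)\ge\gamma_0>0$. The factors $Q_t=I-\omega_ta_ta_t^{\mathsf T}$ are still contractions, and the terms of (10) acquire the weights $\omega_t(2-\omega_t)$. As before, $D\ge\gamma_0Y^{\mathsf T}Y$ and $\det YY^{\mathsf T}=\det AA^{\mathsf T}\ge b^{-q}$. Since $\operatorname{tr}YY^{\mathsf T}\le q$, (12) gives (8) with $\theta=\gamma_0/e$ and $n=q$. The relative squared error is thus at most $\ln(2b)/\ln(\gamma_0l/e)$ once $\gamma_0l>e$. For sparse patterns with bounded entries and a bounded number of active sites, this does not depend on the size of the network.

Berryman *et al* [3] reported that, in their examples, learning was faster with the dependent patterns left in than with them filtered out. Inequality (11) gives one exact statement in this direction. If a cycle is reduced to the patterns which are independent of their predecessors, (11) becomes an equality. Keeping the dependent patterns therefore never lowers the geometric mean of the one-cycle rates $\lambda_i$.

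Theorem 2 gives a statement about long times: under (5), dependent sets have the same worst-case learning curve as independent sets of the same rank. We have not determined the curve when both conditions in (5) fail, that is, for very long cycles together with an imposed rank far below $N$. Theorem 1 and the lower bounds remain valid there, but they need not match.

These results show how the algorithm degrades on unfavourable input. A training set can delay the learning of a single direction for $N^{(1-o(1))N}$ cycles. No set of binary patterns can do this in many directions at once: by (2), all but a fraction $\varepsilon$ of the $q$ singular values of the error decay exponentially on a time scale of $N^{1/\varepsilon}$ cycles. This guarantee requires no test of the patterns for independence or conditioning, and no care in ordering them within a cycle.
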